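# Convergence of Times Square sampling: a short proof by importance sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods for free energy estimation use their current estimates to decide where to sample next, and this feedback makes their convergence difficult to establish. For the Times Square sampling algorithm of Predescu et al., convergence was proved by a stability analysis of three coupled mean-field equations, followed by an appeal to general stochastic approximation theory. Here we give a short, self-contained proof. The partition function estimates are importance sampling sums, and to leading order the feedback multiplies all of them by the same random factor, which cancels from every ratio. The proof uses no Lyapunov function and no stochastic approximation theorem. It also shows that the iterates need not be assumed bounded, and that the law of the sampler converges in total variation.

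## Introduction

Many calculations in statistics and chemical physics reduce to comparing the normalizing constants of several probability distributions or, equivalently, to finding their free energy differences. Simulated tempering does this by sampling a mixture of the distributions, but good mixture weights depend on the free energies being sought. On-the-fly methods, such as self-adjusted mixture sampling,¹ therefore revise the weights as the simulation runs. Times Square sampling (TSS), introduced by Predescu, Snarski, Robinson-Mosher, Sritharan, Szalay, and Shaw,² allows the weights to depend on running estimates of free energies, ensemble averages, and visit frequencies. Their main result (Theorem 1 of ref. 2) guarantees that this procedure converges.

The original proof, which is the only one we know of, requires considerable machinery. It constructs a relative entropy Lyapunov function for the free energies and extends it to the averages. It then brings in the visit frequencies through a total stability theorem, and obtains a Lyapunov function for the full system from a converse Lyapunov theorem. Finally, it verifies the hypotheses of a theorem of Andrieu, Moulines, and Priouret,³ with the iterates assumed bounded. Related algorithms, including the accelerated weight histogram method⁴ and self-healing umbrella sampling,⁵ have also been analyzed as stochastic approximations.

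Here we prove the theorem directly. The starting point is that the mean of $\varphi/p$ under a positive density $p$ is $\int\varphi$, whatever $p$ may be. There is thus no need to find out where the mixture weights are heading. It is enough that they move slowly, which can be read off from the update rule. One weighted law of large numbers then gives the limits of both the free energies and the averages. The only differential equation that appears is the one in the hypothesis of the theorem, and it is needed only for the last of the three conclusions.

The closest precedent for this idea is the work of Benaïm and Bréhier⁶ on adaptively biased diffusions. They bound the bias a priori and show, by a time change and the ODE method, that reweighting removes it from the limit. Ehrlacher, Lelièvre, and Monmarché⁷ point out that such an argument tolerates other slowly varying biases. For conditionally independent samples the principle is standard in adaptive importance sampling,⁸ and ref. 2 itself uses it for samples from a stationary mixture. Our contribution is to carry it through for the fully adaptive TSS chain.

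The supporting techniques are also known, and we prove what we need of each. They are the martingale decomposition of adaptive Markov chain Monte Carlo,⁹⁻¹¹ a Baire category argument for Feller kernels (see refs. 12 and 13), the compactness argument of Kushner and Clark,¹⁴ and comparison with a frozen kernel.¹⁵ In Section 1 we define the algorithm and state the theorem. The complete proof follows in the Supplementary Materials.

## 1. Mathematical background and statement of the theorem

Section 1.1 describes the sampler, and Section 1.2 the estimators. Section 1.3 states the convergence theorem, and Section 1.4 gives an example that clarifies the role of the additive constant in the free energies.

Let $\mathcal S\subset\mathbb R^N$ be compact, with positive Lebesgue measure. For each *rung* $k\in[K]=\{1,\dots,K\}$, let $H_k$ be a continuous function on $\mathcal S$, and let $\psi_1,\dots,\psi_M$ be bounded measurable observables. We set

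$$Z_k^\star=e^{-F_k^\star}=\int_{\mathcal S}e^{-H_k}\,dx,\qquad \rho_k=\frac{e^{-H_k}}{Z_k^\star},\qquad \mu^\star_{km}=\int_{\mathcal S}\psi_m\,\rho_k\,dx .$$

Throughout, $\|\cdot\|$ is the supremum norm of a function, $|\cdot|$ is the $\ell^1$ norm of a vector, and $\mathbf 1=(1,\dots,1)$.

### 1.1 The simulated tempering kernel

Let $T_k$ be the Markov kernel that moves $x$ during one cycle spent on rung $k$. We make the assumption of Section 1.1 of ref. 2. (It is made there for a single time step, and is inherited by any fixed number of steps.)

**(A1)** Each $T_k$ is a Feller kernel with a transition density. It leaves $\rho_k\,dx$ invariant, and $T_k^n(x,\cdot)$ converges weakly to $\rho_k\,dx$ for every $x$.

Let $W$ be the simplex of probability vectors on $[K]$. For $w\in W$, write $p_w=\sum_k w_k\rho_k$, and let $\mathbb E_w$ denote expectation under the density $w_k\rho_k(x)$ on $\mathcal S\times[K]$. Simulated tempering draws a rung given $x$, and then moves $x$. Its kernel is

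$$P_wf(x,j)=\sum_k\frac{w_k\rho_k(x)}{p_w(x)}\int f(x',k)\,T_k(x,dx'),\tag{1}$$

and integrating against $p_w$ shows that $\mathbb E_wP_wf=\mathbb E_wf$.

### 1.2 The Times Square sampling algorithm

TSS maintains estimates $\theta=(F,\mu,o)\in\mathbb R^K\times\mathbb R^{KM}\times\mathbb R_{\ge0}^K$, where $o$ is the vector of *tilts*. We also use the coordinates $Z_k=e^{-F_k}$ and $\xi_{km}=Z_k\mu_{km}$. The user supplies a target rung density $\gamma(\mu)\in W$ and a sampling rung density $\pi(\theta)\in W$. Write $\pi^t=\pi(\theta^t)$ and

$$z_k^t=\frac{Z_k^t}{Z_k^\star},\qquad c_t=\Big(\sum_k\frac{\pi_k^t}{z_k^t}\Big)^{-1},\qquad w_k^t=\frac{c_t\,\pi_k^t}{z_k^t}.\tag{2}$$

Then $w^t\in W$, and the unnormalized mixture evaluated by the algorithm is

$$D^t(x)=\sum_k\pi_k^t\,e^{-H_k(x)}/Z_k^t=p_{w^t}(x)/c_t .$$

*Algorithm 1.* Fix any $Y^0=(\mathcal X^0,\mathcal K^0)$ and $\theta^0$. For $t\ge0$, given the past, draw $Y^{t+1}=(\mathcal X^{t+1},\mathcal K^{t+1})$ from $P_{w^t}(Y^t,\cdot)$ and set

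$$\begin{aligned}
(t+1)Z_k^{t+1}&=tZ_k^t+e^{-H_k(\mathcal X^{t+1})}/D^t(\mathcal X^{t+1}),\\
(t+1)\xi_{km}^{t+1}&=t\xi_{km}^t+\psi_m(\mathcal X^{t+1})\,e^{-H_k(\mathcal X^{t+1})}/D^t(\mathcal X^{t+1}),\\
(t+1)o_k^{t+1}&=to_k^t+1_{\{k\}}(\mathcal K^{t+1})/\gamma_k(\mu^t).
\end{aligned}\tag{3}$$

These are equations (37)–(39) of ref. 2, multiplied by $t+1$. To sum the first two, define

$$I_t(\varphi)=\sum_{s=0}^{t-1}c_s\frac{\varphi(\mathcal X^{s+1})}{p_{w^s}(\mathcal X^{s+1})},\qquad C_t=\sum_{s=0}^{t-1}c_s .$$

For $t\ge1$ we obtain the identities on which the proof is based:

$$t\,z_k^t=I_t(\rho_k),\qquad \mu_{km}^t=\frac{I_t(\psi_m\rho_k)}{I_t(\rho_k)} .\tag{4}$$

### 1.3 The convergence theorem

Let $\gamma^\star=\gamma(\mu^\star)$. The remaining assumptions concern the rung densities.

**(A2)** The functions $\gamma$ and $\pi$ are continuous, $\gamma_k\ge\varepsilon$ for some $\varepsilon>0$, and $\pi$ depends on $F$ only through the differences $F_k-F_\ell$.

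**(A3)** The point $\mathbf 1$ is a globally asymptotically stable equilibrium of

$$\dot o=h(o)-o,\qquad h_k(o)=\pi_k(F^\star,\mu^\star,o)/\gamma_k^\star .\tag{5}$$

The last clause of (A2) is the convention used in Section 4.2.1 of the supplement to ref. 2. We understand (A3) as in Definition 1 of that supplement, and use only its second condition: for all $R,\eta>0$, the solutions that start within $R$ of $\mathbf 1$ are all within $\eta$ of $\mathbf 1$ from some common time onward.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 satisfies, for all $k,\ell,m$:*

I. *$F_k^t-F_\ell^t\to F_k^\star-F_\ell^\star$ almost surely;*

II. *$\mu_{km}^t\to\mu_{km}^\star$ almost surely.*

*If (A3) also holds, then*

III. *$o^t\to\mathbf 1$ and $\pi^t\to\gamma^\star$ almost surely, and the law of $(\mathcal X^t,\mathcal K^t)$ converges in total variation to the law with density $\gamma_k^\star\rho_k(x)$.*

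Ref. 2 further assumes that the iterates are bounded and that $\pi$ is non-vanishing and continuously differentiable. It imposes (A3) for all three statements, and obtains convergence in distribution in III. Two other readings of its hypotheses, in which the kernels have no densities or $\pi$ depends on the additive constant in $F$, are covered in Section 2.6.

### 1.4 Example

The algorithm does not determine the additive constant in $F$. Take $K=2$, $H_1=H_2$, $\gamma=(\frac12,\frac12)$, and $F^0=F^\star+b\mathbf 1$ with $b\ne0$. Then (3) gives $F^t=F^0$ for all $t$.

Suppose now that $\pi$ were a smooth function of $F$ alone, with $\pi(F^\star)=\gamma$ but $\pi(F^0)\neq\gamma$. Equation (5) would read $\dot o=\mathbf 1-o$, so (A3) would hold, and yet $\pi^t=\pi(F^0)$ would not tend to $\gamma$. Statement III therefore requires some convention about this constant, such as the one in (A2).

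# Supplementary Materials

## 2. Proof of convergence

In view of (4), statements I and II will follow once we know that $I_t(\varphi)/C_t\to\int\varphi\,dx$. We show that $c_t$ and $w^t$ vary slowly (Lemma 1) and that the kernels $P_w$ mix uniformly (Lemma 2). These two facts give a law of large numbers (Lemma 3). We apply it once to $I_t(\varphi)$, and once to the rung counts to obtain III.

### 2.1 Setup

We assume (A1) and (A2). By compactness, $B=\max_{k,\ell,x}\rho_k(x)/\rho_\ell(x)$ is finite, and

$$B^{-1}\le\rho_k/p_w\le B,\qquad \|P_wf-P_{w'}f\|\le2B\,|w-w'|\,\|f\|.\tag{6}$$

The second bound holds because replacing $w$ by $w'$ changes the rung probabilities in (1) by at most $2\sum_k|w_k-w_k'|\rho_k/p_w$ in total.

### 2.2 Slow variation of the weights

**Lemma 1.** *On every sample path, $1/(Bt)\le c_t/C_t\le B/t$ for $t\ge1$. Moreover, $c_{t+1}/c_t\to1$ and $w^{t+1}-w^t\to0$.*

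**Proof.** By (4) and (6), each $z_k^t$ lies between $C_t/(Bt)$ and $BC_t/t$. So does $c_t$, which is a weighted harmonic mean of the $z_k^t$. This proves the first claim, and shows that the ratios $z_k^t/z_\ell^t$ and $c_t/z_k^t$ lie in $[B^{-2},B^2]$.

The next term added to $I_t(\rho_k)$ is at most $Bc_t\le B^3I_t(\rho_k)/t$. Hence $z_k^{t+1}/z_k^t\to1$. For the same reason $\mu_{km}^t$, which by (4) is a weighted mean of values of $\psi_m$, is bounded and has increments tending to $0$. This is also true of $o_k^t$, an arithmetic mean of numbers in $[0,1/\varepsilon]$.

The arguments of $\pi$ thus stay in a compact set and have vanishing increments, so $\pi^{t+1}-\pi^t\to0$ by uniform continuity. By (2),

$$\frac{c_t}{c_{t+1}}w_k^{t+1}-w_k^t=\frac{c_t}{z_k^t}\Big(\pi_k^{t+1}\frac{z_k^t}{z_k^{t+1}}-\pi_k^t\Big)\to0 .$$

Summing over $k$ gives $c_t/c_{t+1}\to1$, and then $w^{t+1}-w^t\to0$ follows. □

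### 2.3 Mixing of the frozen sampler

The next lemma does not involve the adaptation.

**Lemma 2.** *There are $L\ge1$ and $\delta\in(0,1)$ such that, for all $w\in W$, $n\ge0$, and bounded measurable $f$,*

$$\|P_w^nf-\mathbb E_wf\|\le2(1-\delta)^{\lfloor n/L\rfloor}\|f\|.\tag{7}$$

**Proof.** Fix a rung $k$, write $T=T_k$ and $\rho=\rho_k\,dx$, and let

$$d_n(x)=\sup_{0\le g\le1}|T^ng(x)-\rho(g)| .$$

This total variation distance is nonincreasing in $n$. It is lower semicontinuous in $x$, because $T$ is Feller and the supremum may be restricted to continuous $g$. We may assume that $\rho$ has full support, since after one step the chain remains in the support of Lebesgue measure on $\mathcal S$.

*Step 1: $d_n(x)\to0$ for each $x$.* By (A1), $T^ng\to\rho(g)$ in $L^1(\rho)$ for continuous $g$. Since $T$ is a contraction of $L^1(\rho)$, this convergence extends to all of $L^1(\rho)$ and is uniform on compact subsets.

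The set $\{Tg:0\le g\le1\}$ is such a subset. Indeed, any sequence of these $g$ has a weak-* convergent subsequence in $L^\infty(\rho)$. Along it, $Tg$ converges pointwise and boundedly, because $T(x,\cdot)$ has a density.

Consequently, for any choice of $0\le g_n\le1$, the uniformly bounded functions $T^{n-1}g_n-\rho(g_n)$ tend to $0$ in $\rho$-measure. Integrating them against $T(x,\cdot)\ll\rho$ gives $T^ng_n(x)-\rho(g_n)\to0$, as required.

*Step 2: $\|d_L\|\le\frac14$ for all large $L$.* The closed sets $\{d_r\le\frac18\}$ cover $\mathcal S$, so by Baire's theorem one of them contains a nonempty open set $U$. Fix this $r$. Weak convergence gives $\liminf_jT^j(x,U)\ge\rho(U)>0$ for every $x$. The increasing open sets $\{x:\max_{j\le m}T^j(x,U)>1/m\}$ therefore cover $\mathcal S$, and by compactness one of them equals $\mathcal S$. Fix this $m$.

From any starting point, the chain avoids $U$ for $im$ steps with probability at most $(1-1/m)^i$, which is below $\frac18$ for a suitable $i$. Conditioning on the first visit to $U$ gives $d_L\le\frac18+\frac18$ for $L\ge im+r$.

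*Step 3: contraction.* Take $L$ large enough for every rung, and set $2\delta=(KB)^{-L}$. Given $w$, choose $k$ with $w_k\ge1/K$. By (6), the kernel (1) selects this rung with probability at least $1/(KB)$ from any state. For $0\le f\le1$ it follows that

$$P_w^Lf=2\delta\,T_k^Lf(\cdot,k)+(\text{a function with values in }[0,1-2\delta]).$$

By Step 2, the first term has oscillation (supremum minus infimum) at most $\delta$. Thus $P_w^L$ multiplies oscillations by at most $1-\delta$. Since $\mathbb E_wP_w^nf=\mathbb E_wf$, the bound (7) follows. □

### 2.4 A weighted law of large numbers

**Lemma 3.** *Let $f_w$, $w\in W$, be bounded measurable functions on $\mathcal S\times[K]$ such that $\mathbb E_wf_w=0$ and $w\mapsto f_w$ is continuous in the supremum norm. Let either $a_s=c_s$ for all $s$ or $a_s=1$ for all $s$, and put $A_t=\sum_{s<t}a_s$. Then*

$$\frac1{A_t}\sum_{s<t}a_sf_{w^s}(Y^{s+1})\to0\quad\text{almost surely.}$$

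**Proof.** In both cases $1/(Bt)\le a_t/A_t\le B/t$ and $a_{t+1}/a_t\to1$, by Lemma 1. In particular $A_{t+1}/A_t\ge1+1/(Bt)$, so $A_t\to\infty$.

Let $v_w=\sum_{n\ge1}P_w^nf_w$. The terms are continuous in $w$ by (6), and the series converges uniformly by (7). Hence $w\mapsto v_w$ is bounded and uniformly continuous, and $P_w(f_w+v_w)=v_w$. Abbreviate $f_{w^s}$ and $v_{w^s}$ to $f_s$ and $v_s$. Then

$$\Delta_s=f_s(Y^{s+1})+v_s(Y^{s+1})-v_s(Y^s)$$

is uniformly bounded and has mean zero given the history up to time $s$. Summation by parts gives

$$\sum_{s<t}a_sf_s(Y^{s+1})=\sum_{s<t}a_s\Delta_s+\sum_{s<t}(a_{s+1}v_{s+1}-a_sv_s)(Y^{s+1})+\big[a_0v_0(Y^0)-a_tv_t(Y^t)\big].$$

Each of the three terms on the right, divided by $A_t$, tends to $0$.

For the first, $a_s/A_{s+1}$ is known at time $s$ and is at most $B/s$. The martingale $\sum_s a_s\Delta_s/A_{s+1}$ is thus bounded in $L^2$ and converges almost surely, and Kronecker's lemma applies on each such path.

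For the second, Lemma 1 and uniform continuity give $\|a_{s+1}v_{s+1}-a_sv_s\|/a_s\to0$, and $A_t\to\infty$.

For the third, $a_0/A_t\to0$ and $a_t/A_t\to0$. □

### 2.5 Proof of Theorem 1

**Statements I and II.** For bounded measurable $\varphi$, the function $f_w=\varphi/p_w-\int\varphi\,dx$ satisfies $\mathbb E_wf_w=0$ for every $w$. Lemma 3 with $a_s=c_s$ therefore gives

$$I_t(\varphi)/C_t\to\int_{\mathcal S}\varphi\,dx\quad\text{almost surely.}\tag{8}$$

Take $\varphi=\rho_k$ and $\varphi=\psi_m\rho_k$. By (4), $z_k^t/z_\ell^t\to1$, which is I, and $\mu_{km}^t\to\mu_{km}^\star$, which is II.

**Statement III: the tilts and the rung density.** Lemma 3 with $a_s=1$ and $f_w(x,j)=1_{\{k\}}(j)-w_k$ gives

$$\frac1t\sum_{s<t}\big(1_{\{k\}}(\mathcal K^{s+1})-w_k^s\big)\to0\quad\text{almost surely.}$$

By I and (2) we have $w^s-\pi^s\to0$, and by II we have $\gamma(\mu^s)\to\gamma^\star$. Summing the last line of (3), and dividing vectors componentwise, we obtain

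$$o^t-\frac1t\sum_{s<t}\frac{\pi^s}{\gamma^\star}\to0\quad\text{almost surely.}\tag{9}$$

Fix a path on which I, II, and (9) hold, and any sequence of times $t_j\to\infty$. The functions

$$G_j(r)=\int_0^r\frac{\pi^{\lfloor st_j\rfloor}}{\gamma^\star}\,ds,\qquad 0\le r\le1,$$

vanish at $0$ and are uniformly Lipschitz. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which they converge to a continuous function $G$.

Put $u(r)=G(r)/r$ for $r>0$. By (9), $o^{\lfloor rt_j\rfloor}\to u(r)$. By I, II, and the continuity of $\pi$, it follows that $\pi^{\lfloor rt_j\rfloor}/\gamma^\star\to h(u(r))$. Bounded convergence now yields

$$r\,u(r)=\int_0^rh(u(s))\,ds .$$

Differentiating, we see that $\tau\mapsto u(e^\tau)$ is a bounded solution of (5) on $(-\infty,0]$. Applying (A3) from arbitrarily early starting times forces $u(1)=\mathbf 1$. Every sequence of times thus has a subsequence along which $o^t\to\mathbf 1$. Hence $o^t\to\mathbf 1$, and $\pi^t/\gamma^\star\to h(\mathbf 1)=\mathbf 1$.

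**Statement III: the law of the sampler.** We now know that $w^t\to\gamma^\star$ almost surely. Let $\|f\|\le1$, and replace the $n$ transitions after time $t$ by $P_{\gamma^\star}$, one at a time. By (6) and (7),

$$\big|\mathbb Ef(Y^{t+n})-\mathbb E_{\gamma^\star}f\big|\le2B\sum_{s=t}^{t+n-1}\mathbb E|w^s-\gamma^\star|+2(1-\delta)^{\lfloor n/L\rfloor}.$$

The right-hand side does not depend on $f$. Letting $t\to\infty$ and then $n\to\infty$ proves convergence in total variation. □

### 2.6 Concluding remarks on the hypotheses

*Kernels without densities.* Ref. 2 writes its kernels with densities, as in (A1), but Lemma 7 of its supplement also assumes that the frozen chains are irreducible and aperiodic. One may prefer that assumption to the existence of densities, for instance to cover Metropolis kernels.

In that case Lemma 2 is replaced by a textbook fact about a single Markov chain: an aperiodic Feller chain on a compact metric space, irreducible with respect to a measure whose support has nonempty interior, is uniformly ergodic (ref. 12, Theorems 6.2.9 and 16.2.5). For each positive $w$, some power of $P_w$ then strictly contracts oscillations, and by (6) it does so uniformly in a neighborhood of $w$. Hence (7) holds on every compact set of positive vectors. When $\pi_k\ge\varepsilon$, as in ref. 2, we have $w_k^t\ge\varepsilon/B^2$ for $t\ge1$. Such a compact set can therefore replace $W$, and the rest of the proof is unchanged.

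*Dependence on the additive constant.* Suppose, as in ref. 2, that the iterates almost surely remain in a compact set on which $\pi$ is continuous, and drop the last clause of (A2). The proof of Lemma 1 still gives $\pi^{t+1}-\pi^t\to0$, so I and II hold as before.

For III, put $b_t=\log(t/C_t)$. By (4) and (8), $F^t-F^\star-b_t\mathbf 1\to0$ and $tc_t/C_t\to1$. Thus $b_t$ is bounded and $t(b_{t+1}-b_t)\to0$, so $b_{\lfloor rt\rfloor}-b_t\to0$ for each $r\in(0,1]$. In Section 2.5, choose the subsequence so that $b_{t_j}$ also converges, say to $b$. The argument then applies with $F^\star+b\mathbf 1$ in place of $F^\star$, and it evaluates $\pi$ only at iterates and their limit points. Statement III therefore holds provided that (A3) holds for each normalization of $F^\star$ in the domain of $\pi$. The example in Section 1.4 shows that a single normalization would not suffice.
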